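\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\title{\bfseries\sffamily An Internal Model Principle for Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single-loop methods for bilevel optimization invert the lower-level Hessian, carry auxiliary variables, or settle at a biased point. We prove that this choice is forced, and we determine the exact trade-off. Let the problem have $n$ upper-level and $m$ lower-level variables. Consider any time-invariant, locally Lipschitz flow or iteration with $N$ states whose update uses finitely many gradients and at most $K\le m$ Hessian-vector products per point. Such a method can have an exact, exponentially stable equilibrium throughout an open set of problems if and only if $K\ge1$ and $N+K\ge n+2m$. In particular, no Lipschitz safety filter acting on the decision variables alone is exact with fewer than $m$ products. We then show, by a topological argument, that an incomplete set of auxiliary states does not help: with $J$ additional oracle calls per update and at most $m-3J-2$ auxiliary states, bias $\beta$ forces stiffness of order $1/\beta$. The relaxed safe gradient flow attains this order with no auxiliary state. Finally, with one state more than the minimum, we give a flow that is exact and anytime safe, and whose Lipschitz constant does not depend on the safety tolerance.
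\end{abstract}

\section{Introduction}
Hyperparameter tuning, data reweighting, meta-learning and Stackelberg games all ask for a decision whose cost depends on the solution of a second optimization problem. Without constraints, these tasks take the form
\begin{equation}\label{eq:blo}\tag{BLO}
\min_{x\in\R^n}\ \ell(x):=f(x,y^\star(x))\qquad\text{s.t.}\qquad y^\star(x)=\argmin_{y\in\R^m}g(x,y),
\end{equation}
where $n,m\ge1$. Throughout, the lower-level objective $g$ is strongly convex in $y$.

Sharifi, Abolfazli, Yazdandoost Hamedani and Fazlyab \cite{sgf} solve \eqref{eq:blo} by passing the gradient flow of $f$ through a safety filter. They obtain three dynamical systems on $(x,y)$, and each has a drawback. The first is exact but inverts an $m\times m$ matrix. The second needs a single Hessian-vector product but is discontinuous on the feasible set. The third is equally cheap and locally Lipschitz, but it solves a relaxed problem. Other single-loop methods escape all three drawbacks by carrying an extra vector in $\R^m$. Could a better filter, or a few extra states, achieve the same?

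We show that the answer is no, in a model that allows adaptive queries, nonlinear updates and nonlinear encodings of the state. Our main result (Theorem~\ref{thm:exact}) is that exactness is possible precisely when at least one product is used and
\[
(\text{number of states})+(\text{Hessian-vector products per point})\ \ge\ n+2m .
\]
Beyond the $n+m$ decision variables, a method must account for $m$ further numbers, as many as the adjoint vector has coordinates. Each must be stored or paid for with a product. We call this an internal model principle, by analogy with regulator theory. Our second result (Theorem~\ref{thm:stiff}) quantifies the cost of falling short, and shows that the relaxed flow of \cite{sgf} is order-optimal even among methods with almost twice as many lower-level states. Theorem~\ref{thm:safe} shows what a complete internal model gives in return.

\subsection{Related Work}
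Safe gradient flows for nonlinear programs are due to Allibhoy and Cort\'es \cite{allibhoy}; related velocity projections appear in \cite{tanabe,schechtman}. The inversion-free flows of \cite{sgf} were discretized in \cite{perturbed,qcqp}. Among other bilevel methods, \cite{amigo,soba,fsla} track the adjoint vector as an additional state, \cite{kwon,leekwon} keep two copies of $y$ and use only gradients, and \cite{lorraine} truncates a Neumann series.

Lower bounds for bilevel optimization mostly count oracle calls and place no limit on memory \cite{jiliang,chenjizhang}. The closest result on bias that we know is that of Ji, Liu, Liang and Ying \cite{loops}, who show that one algorithm, iterative differentiation with a short inner loop, has a non-vanishing error. We are not aware of an earlier bound on the state dimension of general bilevel methods.

The closest results in spirit are the minimal lifting theorems for resolvent splitting of Ryu \cite{ryu} and Malitsky and Tam \cite{malitsky}. Our notion of exactness is adapted from their fixed-point encodings. Their methods combine oracle outputs linearly, whereas ours need not. The original internal model principle \cite{francis} and its version for time-varying optimization \cite{bianchin} concern a model of an external signal; our problems are static. Dimension bounds for verifying an equilibrium also occur in economic theory \cite{mount}. Our proofs borrow the dimension count behind multijet transversality \cite{golubitsky}, the resisting oracle of Nemirovski and Yudin \cite{nemirovski}, and the degree argument behind Brockett's obstruction to stabilization \cite{brockett,krasnoselskii}.

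\subsection{Notation}
We write $z=(x,y)$, and $u_x$ for the first $n$ coordinates of $u\in\R^{n+m}$. Norms are Euclidean or spectral, $[t]_+=\max\{t,0\}$, and $\mathrm{Proj}_\varepsilon$ projects onto the ball of radius $\varepsilon$ about the origin. Suppressing the argument $z$, we set
\[
c=\nabla_yg,\qquad h=\|c\|^2,\qquad H=\nabla^2_{yy}g,\qquad B=\nabla^2_{yx}g\in\R^{m\times n},\qquad A=[B\ \ H].
\]
The feasible manifold is $\M=\{z\mid c=0\}$. Note that $A^\top v=\nabla^2g\,(0,v)$ is one Hessian-vector product.

A map is \emph{regular} if its domain is a countable union of sets on each of which it is Lipschitz. Locally Lipschitz maps are regular, and so are semialgebraic maps, continuous or not. Regular maps are closed under composition and do not increase Hausdorff dimension.

\subsection{Preliminaries}
A \emph{problem} is a pair $P=(f,g)$ with the following properties.

\begin{assumption}\label{as:problem}
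The functions $f,g$ are $C^\infty$ and $f$ is bounded below. For some $0<\mu\le L$, we have $H\succeq\mu I$ everywhere, and $\nabla f$ and $A$ are bounded by $L$ and $L$-Lipschitz.
\end{assumption}

A set of problems is \emph{open} if each member stays in it under all smooth perturbations whose derivatives of orders $0$ to $3$ are uniformly small enough. Define the \emph{adjoint vector} and the surrogate hyper-gradient by
\[
\hat v(z)=H^{-1}\nabla_yf,\qquad F(z)=\nabla_xf-B^\top\hat v .
\]
Implicit differentiation gives $\nabla\ell(x)=F(x,y^\star(x))$. The next facts are standard; see \cite{sgf}.

\begin{lemma}\label{lem:basic}
There is $C$, depending only on $\mu$ and $L$, such that $\hat v$ is $C$-Lipschitz and $\|\nabla\ell(x)-F(z)\|\le C\|c\|$. Moreover,
\begin{equation}\label{eq:F}
F=[I\ \ -B^\top H^{-1}]\,(\nabla f+A^\top\nu)\qquad\text{for every }\nu\in\R^m .
\end{equation}
\end{lemma}
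\begin{proof}
Both $\hat v$ and $F$ are sums of products of bounded Lipschitz maps, and $\mu\|y-y^\star(x)\|\le\|c\|$. Identity \eqref{eq:F} follows by expanding the product.
\end{proof}

For a gain $\alpha>0$ and a tolerance $\varepsilon>0$, the safe gradient flow and the relaxed flow of \cite{sgf} are
\begin{align}
\dot z&=-\nabla f-A^\top(AA^\top)^{-1}(\alpha c-A\nabla f),\label{eq:sgf}\tag{SGF}\\
\dot z&=-\nabla f-\frac{[\alpha(h-\varepsilon^2)-\nabla h^\top\nabla f]_+}{\|\nabla h\|^2}\,\nabla h .\label{eq:rx}\tag{RXGF}
\end{align}
The last term of \eqref{eq:rx} is zero on $\M$. These flows satisfy $\dot c=-\alpha c$ and $\dot h\le-\alpha(h-\varepsilon^2)$, respectively.

\section{The Internal Model Principle for Exact Solvers}\label{sec:exact}
We first specify the methods under study.

\begin{definition}
A \emph{solver} has a state $s\in\R^N$ and makes a fixed finite sequence of oracle calls each time it is evaluated. A \emph{value call} at $z$ returns $f,g,\nabla f,\nabla g$ at $z$. A \emph{product call} at $z$ in a direction $u\in\R^{n+m}$ returns $\nabla^2g(z)u$. The arguments of each call are given by an everywhere defined map of $s$ and the earlier answers. The list of all answers is the \emph{transcript}. A final map, defined at least on the transcripts that occur, turns $s$ and the transcript into a velocity $\Phi_P(s)\in\R^N$ and a reported point $x\in\R^n$.

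The solver is \emph{regular} if all these maps are regular, and \emph{Lipschitz} if they are locally Lipschitz. It has \emph{type} $(N,K)$ if each evaluation makes at most $K$ product calls at any one point.
\end{definition}

A solver can be run as the flow $\dot s=\Phi_P(s)$ or as the iteration $s^+=s+\Phi_P(s)$. This section applies to both. An \emph{equilibrium} is a zero of $\Phi_P$, and it is \emph{correct} if the reported point satisfies $\nabla\ell(x)=0$. The solver is \emph{exact} on a set of problems if there is a set $\mathcal D\subseteq\R^N$ such that, for each of these problems, $\mathcal D$ contains an equilibrium and every equilibrium in $\mathcal D$ is correct. Three comments on the model are in order.
\begin{enumerate}[leftmargin=*]
\item \eqref{eq:sgf} has type $(n+m,m)$ and \eqref{eq:rx} has type $(n+m,1)$. Adjoint tracking has type $(n+2m,1)$. A gradient-only method with two copies of $y$ and a fixed penalty has type $(n+2m,0)$. Momentum, finite differences and inner loops of fixed length also fit the definition.
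\item Computation within one evaluation is free, and there may be any fixed number of value calls. Only the numbers carried from one evaluation to the next count towards $N$.
\item Some regularity is needed, since a space-filling curve packs any number of coordinates into one.
\end{enumerate}

\begin{theorem}[Internal model principle]\label{thm:exact}
For $0\le K\le m$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $K\ge1$ and $N+K\ge n+2m$.
\item Some regular solver of type $(N,K)$ is exact on a nonempty open set of problems.
\item Some Lipschitz solver of type $(N,K)$ has a correct, locally exponentially stable equilibrium for every problem in a nonempty open set.
\end{enumerate}
When (i) holds, a single Lipschitz solver of type $(N,K)$ is exact, with $\mathcal D=\R^N$, on all problems that have a stationary point.
\end{theorem}
\begin{proof}
See Appendices~\ref{ap:necessity} and \ref{ap:sufficiency}.
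\end{proof}

The open set may be an arbitrarily small neighborhood of any problem, however well conditioned. Statement (iii) permits any number of incorrect equilibria elsewhere. For $N=n+m$, the theorem says that a solver needs $m$ products, enough to assemble the whole matrix $A$. Thus no choice of barrier function makes a Lipschitz filter on $(x,y)$ both exact and cheaper in products than \eqref{eq:sgf}. For $K=0$, it says that no gradient-only solver is exact, whatever its memory.

The first step of the proof identifies what an exact solver must reproduce.

\begin{proposition}\label{prop:model}
Let a solver be exact on an open set of problems. Take one of these problems and an equilibrium in $\mathcal D$, with reported point $x$. Put $z^\star=(x,y^\star(x))$.
\begin{enumerate}[label=(\roman*)]
\item The solver makes a value call at $z^\star$.
\item The span $V$ of its product directions at $z^\star$ contains $(0,\hat v(z^\star))$ or contains the whole tangent space $\mathcal T=\ker A(z^\star)$.
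\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:model}.
\end{proof}

The two cases are reverse-mode and forward-mode implicit differentiation. In either case, $n+2m-K$ otherwise free numbers in the transcript can be predicted before they are received. With too few states, this would let us describe an open family of problems by fewer numbers than its dimension.

\section{Solvers with an Incomplete Internal Model}\label{sec:stiff}
Theorem~\ref{thm:exact} leaves room for a very small bias. We now determine its price, already on quadratic problems. Fix $\kappa>1$ and orthonormal vectors $a,b\in\R^m$. For $H$ in the convex set $\mathcal H=\{H=H^\top\mid\kappa^{-1}I\preceq H\preceq I\}$, let
\begin{equation}\label{eq:quad}
f=\tfrac12\|x\|^2+a^\top y,\qquad g=\tfrac12y^\top Hy-x_1b^\top y,\qquad\text{so that}\quad\ell=\tfrac12\|x\|^2+x_1\,a^\top H^{-1}b .
\end{equation}
Denote the solution by $z_H^\star$ and the solver's velocity by $\Phi_H$. In this section we drop the global bounds on $f$ and $\nabla f$ from Assumption~\ref{as:problem}.

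\subsection{A Trade-off between Bias and Stiffness}
Consider a Lipschitz solver with state $s=(z,w)$, where $z$ is the current pair of decisions and $w\in\R^k$ is auxiliary. It makes a value call at $z$, followed by $J$ calls of either kind at any points.

\begin{assumption}\label{as:flow}
There are $R,\Lambda>0$ and $\beta\in[0,1]$ such that, for every $H\in\mathcal H$:
\begin{enumerate}[label=\roman*.]
\item The flow of $\Phi_H$ is forward complete. For each bounded set of initial states, all trajectories satisfy $\|s(t)\|<R$ after a common time.
\item Every equilibrium $(z,w)$ satisfies $\|z-z^\star_H\|\le\beta$.
\item The map $\Phi_H(\cdot,w)$ is $\Lambda$-Lipschitz on $\{\|z\|\le1\}$ whenever $\|w\|\le R$.
\end{enumerate}
\end{assumption}

Slowing down time reduces $\Lambda$, so it must be compared with a second quantity. We say that the solver has \emph{gain} $\Gamma$ if
\[
\|\nabla\ell(x)\|\le\beta+\Gamma\|\Phi_H(s)\|\qquad\text{for all }s\text{ and all }H\in\mathcal H .
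\]
The gain bounds the steady-state error caused by a constant disturbance of the dynamics. We call $\Lambda\Gamma$ the \emph{stiffness}; it is unchanged when time is rescaled. A flow that contracts at rate $\lambda$ in the Euclidean norm has gain $1/\lambda$. Its stiffness is then the usual ratio $\Lambda/\lambda$ of fast to slow rates.

\begin{theorem}[Bias forces stiffness]\label{thm:stiff}
Suppose Assumption~\ref{as:flow} holds and $k\le m-3J-2$. Put
\[
\omega=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\rho=\kappa^{-1/2}\omega^{2J+1}.
\]
Then there are $H\in\mathcal H$ and a state $s=(z,w)$ with $z\in\M$ such that
\[
\|\nabla\ell(x)\|\ge\rho\qquad\text{and}\qquad\|\Phi_H(s)\|\le\Lambda\beta .
\]
Consequently $\beta>0$, and every gain $\Gamma$ satisfies $\beta\,(1+\Lambda\Gamma)\ge\rho$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:stiff}.
\end{proof}

The bound does not depend on $n$, $m$, $k$ or $R$, nor on how rapidly the solver varies with $w$. The usual resisting oracle suffices only for $k=0$, because at equilibrium $w$ already depends on the problem that the oracle is trying to hide. We build a resisting oracle that varies continuously with $w$, and use the Brouwer degree to find a state that is an equilibrium of its own hard problem.

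\subsection{Optimality of the Relaxed Flow}
\begin{proposition}\label{prop:tight}
The following solvers have $k=0$, satisfy Assumption~\ref{as:flow}, and have gain $\Gamma=\sqrt{1+\kappa^2}$.
\begin{enumerate}[label=(\roman*)]
\item For $0<\varepsilon\le1/\kappa$, the flow \eqref{eq:rx} with $\alpha=1/\varepsilon$. Here $J=1$, $\beta=\kappa\varepsilon$ and $\Lambda=C_\kappa/\varepsilon$, where $C_\kappa$ depends only on $\kappa$.
\item For $J\ge1$ and $0<\sigma\le1/(2\kappa^2)$, the flow $\dot z=-\nabla f+A^\top(\pi(H)\nabla_yf-c/\sigma)$, for a suitable polynomial $\pi$ of degree $J-1$. Here $\beta=2\sigma\kappa^2\omega^J$ and $\Lambda=3/\sigma$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:tight}.
\end{proof}

For fixed $\kappa$ and $J\ge1$, the least stiffness is therefore $\Theta(1/\beta)$ as $\beta\to0$, for every $0\le k\le m-3J-2$. With one product per update, $m-5$ auxiliary states give no better order than none. Part (ii) shows that the decay of $\rho$ in $J$ is right up to a factor of two in the exponent.

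\section{A Safe Gradient Flow with an Internal Model}\label{sec:safe}
With one state more than Theorem~\ref{thm:exact} requires, exactness can be combined with safety and a global rate. Fix $1\le K\le m$, and let the matrix $S$ extract the last $m-K+1$ coordinates of a vector in $\R^m$. For $w\in\R^{m-K+1}$, define
\begin{equation}\label{eq:v}
v=\argmin_{v'}\left\{\tfrac12v'^\top Hv'-\nabla_yf^\top v'\ \middle|\ Sv'=w\right\}.
\end{equation}
The $K$ products $A^\top e_1,\dots,A^\top e_{K-1},A^\top S^\top w$ determine $v$ and $A^\top v$ through a linear system of size $K-1$. For $K=1$, we simply have $v=w$. Consider
\begin{equation}\label{eq:im}\tag{IMGF}
\dot x=-\gamma\,\mathrm{Proj}_\varepsilon(\nabla_xf-B^\top v),\qquad\dot y=-c,\qquad\dot w=-S(Hv-\nabla_yf).
\end{equation}
This solver has type $(n+2m-K+1,K)$. Since $\mathrm{Proj}_\varepsilon$ is nonexpansive, its local Lipschitz constants are bounded independently of $\varepsilon$.

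\begin{theorem}[Convergence of \eqref{eq:im}]\label{thm:safe}
Under Assumption~\ref{as:problem}, there are $\gamma,C>0$, depending only on $\mu$ and $L$, such that the following hold for all $\varepsilon>0$ and all initial states.
\begin{enumerate}
\item The equilibria are the states with $\nabla\ell(x)=0$, $y=y^\star(x)$ and $w=S\hat v$.
\item If $\|c(z(0))\|\le\varepsilon$, then $\|c(z(t))\|\le\varepsilon$ for all $t\ge0$.
\item Let $\Delta$ be the initial value of $\ell(x)-\inf\ell+\|c\|^2+\|w-S\hat v\|^2$. For all $t>0$,
\[
\frac1t\int_0^t\Big(\|\nabla\ell(x)\|\min\{\|\nabla\ell(x)\|,\varepsilon\}+\|c\|^2\Big)d\tau\le\frac{C\Delta}{t}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:safe}.
\end{proof}

\begin{remark}[Comparison with \cite{sgf,soba}]
For $K=1$ and without the projection, \eqref{eq:im} is a continuous-time form of the adjoint tracking in \cite{soba}, and the Lyapunov argument is of the same kind. The projection adds safety, and \eqref{eq:v} exchanges states for products. Unlike the bound for \eqref{eq:rx} in \cite{sgf}, the bound above has no residual term of order $\varepsilon^2$.
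\end{remark}

\section{Conclusion and Future Works}
We determined the least state dimension of an exact bilevel solver for every budget of up to $m$ Hessian-vector products. We also showed that, once slightly more states are missing, small bias costs the same order of stiffness as in the relaxed safe gradient flow.

These results concern equilibria of deterministic, time-invariant solvers. They do not exclude asymptotic exactness through unbounded gains, growing inner loops or randomization. Appendix~\ref{ap:slide} shows that the discontinuous flow of \cite{sgf} escapes in the first of these ways. The optimal stiffness for $m-3J-2<k<m-J$ remains open, as do the corresponding counts for constrained lower levels and for more than two levels.

\appendix
\section{Additional Material and Omitted Proofs}

\subsection{Proof of Proposition~\ref{prop:model}}\label{ap:model}
We work in a finite-dimensional family that is used again below. Let $J$ bound the number of points at which the solver makes calls. Fix a problem $(f_0,g_0)$ in the given open set, and put
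\begin{equation}\label{eq:family}
P_\theta=\big(f_0+e^{-\|z\|^2}p_1,\ \ g_0+e^{-\|z\|^2}p_2\big),
\end{equation}
where $\theta\in\R^p$ lists the coefficients of polynomials $p_1,p_2$ of degree at most $3J+2$. For small $\theta$, the problem $P_\theta$ lies in the open set. The \emph{$2$-jet} of a function at a point consists of its value, gradient and Hessian there.

\begin{lemma}\label{lem:jet}
Given $z^\star$ and at most $J$ other points, some change of $\theta$ alters the $2$-jets of $f$ and $g$ by any prescribed amounts at $z^\star$, and leaves them unchanged at the other points.
\end{lemma}
\begin{proof}
Choose affine functions $l_i$ that vanish at the other points but not at $z^\star$. The function $e^{-\|z\|^2}\prod_il_i^3$ has zero $2$-jet at those points. It is nonzero at $z^\star$, so multiplication by it is a bijection on $2$-jets at $z^\star$. Multiply it by a suitable quadratic polynomial.
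\end{proof}

We prove the proposition under the following weaker hypothesis, for each $\theta\in O$:
\begin{equation}\label{eq:E}\tag{E}
\text{the solver is exact on }\{P_\theta\mid\theta\in O\}\text{ for a nonempty open }O\subseteq\R^p .
\end{equation}
If a change of $\theta$ preserves the answers to the calls made at an equilibrium $s$, then by induction the solver makes the same calls. So $s$ remains an equilibrium and reports the same $x$. If the change is small, \eqref{eq:E} implies that $x$ remains stationary.

Suppose there is no value call at $z^\star$. By Lemma~\ref{lem:jet}, we can slightly change $\nabla_xf(z^\star)$ while preserving $g$, $\nabla_yf(z^\star)$ and the transcript. This changes $\nabla\ell(x)$, a contradiction. This proves (i).

For (ii), let $E$ be a symmetric matrix that vanishes on $V$. By Lemma~\ref{lem:jet}, we can add $tE$ to $\nabla^2g(z^\star)$ while preserving $f$, $\nabla g(z^\star)$ and the transcript. Then $y^\star(x)$ is unchanged, and $\nabla\ell(x)=0$ for all small $t$.

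Fix $\tau\in\mathcal T$. Let $\tau_t$ be the vector in the perturbed tangent space with the same $x$-component. Stationarity says $\nabla f^\top\tau_t=0$. Differentiating $A_t\tau_t=0$ at $t=0$ gives $\dot\tau=(0,-H^{-1}(E\tau)_y)$. Hence
\[
(0,\hat v)^\top E\,\tau=0 .
\]
Let $q_1,q_2$ be the projections of $(0,\hat v)$ and $\tau$ onto $V^\perp$, and take $E=q_1q_2^\top+q_2q_1^\top$. We obtain $\|q_1\|^2\|q_2\|^2+(q_1^\top q_2)^2=0$. So either $(0,\hat v)\in V$, or every $\tau\in\mathcal T$ lies in $V$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}: necessity}\label{ap:necessity}
We show that (ii) and (iii) each imply (i). Adding calls whose answers are ignored, we may assume that each product call is preceded by a value call at the same point.

\paragraph{Step 1: reduction to \eqref{eq:E}.}
Let $O_0$ be an open ball of parameters for which $P_\theta$ lies in the given open set. Under (ii), hypothesis \eqref{eq:E} holds with $O=O_0$.

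Assume (iii), and let $s$ be a correct, exponentially stable equilibrium of $\Phi_\theta:=\Phi_{P_\theta}$. There is a time $T$ at which every trajectory starting at a point $s'$ near $s$ has at least halved its distance to $s$. If $\Lambda$ is a Lipschitz constant near $s$, the speed along this trajectory is at most $e^{\Lambda t}\|\Phi_\theta(s')\|$. This holds for both the flow and the iteration. Thus
\[
\|s'-s\|\le2Te^{\Lambda T}\|\Phi_\theta(s')\|\qquad\text{for all }s'\text{ near }s .
\]
For a closed ball $\mathcal D$ with rational center and radius and an integer $i$, let $Z_{\mathcal D,i}$ be the set of $\theta\in O_0$ that have a correct equilibrium $s\in\mathcal D$ with $\|s'-s\|\le i\|\Phi_\theta(s')\|$ for all $s'\in\mathcal D$. These countably many sets cover $O_0$. They are closed in $O_0$, by continuity and the compactness of $\mathcal D$. By Baire's theorem, one of them contains a nonempty open set $O$. For $\theta\in O$, the inequality shows that $s$ is the only equilibrium in $\mathcal D$. So \eqref{eq:E} holds.

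\paragraph{Step 2: the adjoint is almost always nonzero.}
If $\hat v(z^\star)=0$ at a stationary point, then $\nabla f(z^\star)=0$ and $c(z^\star)=0$. For fixed $z^\star$, these are $n+2m$ independent affine conditions on $\theta$, by Lemma~\ref{lem:jet}. They depend smoothly on $z^\star\in\R^{n+m}$. The parameters that satisfy them for some $z^\star$ therefore form a set of Hausdorff dimension at most $p-m$. Removing this set from $O$ leaves a set $O'$ of positive measure.

For each $\theta\in O'$, choose an equilibrium $s\in\mathcal D$, and define $z^\star,V,\mathcal T$ as in Proposition~\ref{prop:model}. Both alternatives of that proposition give $V\ne\{0\}$. Hence $K\ge1$.

\paragraph{Step 3: a code for $\theta$.}
For fixed arguments, the answer to a call is an affine function of the parameter, with coefficients that are smooth in the arguments. Let $\mathcal A_j\subseteq\R^p$ be the affine space of parameters that give the same answers as $\theta$ to the first $j$ calls made at $s$, with $\mathcal A_0=\R^p$. As the parameter ranges over $\mathcal A_{j-1}$, the answer to call $j$ ranges over an affine space $\mathcal R_j$, and
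\[
\dim\mathcal R_j=\dim\mathcal A_{j-1}-\dim\mathcal A_j .
\]
The state and the first $j-1$ answers determine $\mathcal R_j$. Gaussian elimination, which is semialgebraic, gives a base point and a basis of $\mathcal R_j$ as regular functions of these data.

Encode $\theta$ by listing $s$, the coordinates of each answer in $\mathcal R_j$, and finally the coordinates of $\theta$ in the last space $\mathcal A_j$. The dimensions telescope, so the code has $N+p$ entries. A decoder recovers $\theta$ by replaying the solver one call at a time.

We now shorten the code at two calls, each time using only what the decoder knows before that call. The decoder is also given a \emph{pattern}: the two indices, the applicable case below, the dimensions involved, and which calls occur at $z^\star$. There are finitely many patterns.

\paragraph{Step 4: the first call at $z^\star$ saves $m$ entries.}
This call exists by Proposition~\ref{prop:model}, and it is a value call. All earlier calls are at other points, so Lemma~\ref{lem:jet} shows that $\mathcal R_j$ is the whole space of answers. The $m$ entries $\nabla_yg(z^\star)$ are zero and can be omitted.

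\paragraph{Step 5: one product call saves $n+m-K$ entries.}
Write $G=\nabla^2g(z^\star)$. Consider a product call at $z^\star$ whose direction $u$ lies outside the span $W$ of the earlier directions at $z^\star$. Put $d=\dim W$. Before the call, the decoder knows $u$, $\nabla f=\nabla f(z^\star)$ and the restriction of $G$ to $W$. By Lemma~\ref{lem:jet}, any symmetric matrix that vanishes on $W$ can be added to $G$ without changing the earlier answers. Therefore
\[
\mathcal R_j=\{r\mid q^\top r=(Gq)^\top u\ \text{ for all }q\in W\},\qquad\dim\mathcal R_j=n+m-d .
\]
We use the following implication, which holds because its premises give $q_y^\top Hq_y=q^\top Gq=0$:
\begin{equation}\label{eq:pd}
q\in W,\quad q_x=0,\quad Gq\perp W\qquad\Longrightarrow\qquad q=0 .
\end{equation}

\emph{Case 1: $(0,\hat v)\in V$.} Take the call at which this nonzero vector first enters the span. Then $d\le K-1$, and $u+u'=\lambda(0,\hat v)$ for some $u'\in W$ and $\lambda\in\R$. Stationarity gives $G(0,\hat v)=\nabla f$, so the answer is $Gu=\lambda\nabla f-Gu'$. The pair $(\lambda,u')$ lies in the affine space
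\[
\{(\lambda,u')\in\R\times W\mid(u+u')_x=0,\ \ \lambda\nabla f-Gu'\in\mathcal R_j\},
\]
which is known before the call. By \eqref{eq:pd}, two of its points with the same $\lambda$ coincide. Its dimension is therefore at most one. Encoding the answer through this space saves at least $n+m-d-1\ge n+m-K$ entries.

\emph{Case 2: $\mathcal T\subseteq V$.} Take the call at which the span first contains a nonzero vector of $\mathcal T$. Each new direction raises the dimension of the intersection with $\mathcal T$ by at most one, and $\dim\mathcal T=n$. Hence $d\le K-n$. For some $u'\in W$ we have $u+u'\in\mathcal T$, that is, $G(u+u')=(\xi,0)$ with $\xi\in\R^n$. The pair $(\xi,u')$ lies in the affine space
\[
\{(\xi,u')\in\R^n\times W\mid q_x^\top\xi-(Gq)^\top u'=(Gq)^\top u\ \text{ for all }q\in W\},
\]
which is known before the call. By \eqref{eq:pd}, the left-hand side is a nonzero functional of $(\xi,u')$ for every $q\ne0$. So there are $d$ independent equations, and the space has dimension $n$. The answer is $(\xi,0)-Gu'$. This saves $m-d\ge n+m-K$ entries.

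\paragraph{Step 6: conclusion.}
Every $\theta\in O'$ now has a code with at most $N+p-(n+2m-K)$ entries. For each pattern, the decoder is a regular map on the set of codes that occur. Finitely many such images cover $O'$, which has Hausdorff dimension $p$. Hence $N\ge n+2m-K$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}: sufficiency}\label{ap:sufficiency}
Additional states can be given stable decoupled dynamics, so let $N=n+2m-K$. The state is $(x,y,w)$ with $w\in\R^{m-K}$, and the solver reports $x$. Put
\[
\zeta(w)=(1-\|w\|^2,\ 2w)\in\R^{m-K+1}.
\]
By stereographic projection, every line through the origin is spanned by some $\zeta(w)$. With $S$ as in Section~\ref{sec:safe}, let $V_w=\{v\mid Sv\in\R\,\zeta(w)\}$. This space has the basis $e_1,\dots,e_{K-1},S^\top\zeta(w)$.

The solver makes a value call at $z$ and applies $A^\top$ to these $K$ vectors. From the answers it computes the minimizer $v$ of $\frac12v^\top Hv-\nabla_yf^\top v$ over $V_w$, together with $A^\top v$. The residual $r=Hv-\nabla_yf$ is orthogonal to $V_w$. Thus $r=S^\top(r_0,r')$ for some $r_0\in\R$ and $r'\in\R^{m-K}$ with
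\begin{equation}\label{eq:orth}
(1-\|w\|^2)\,r_0+2w^\top r'=0 .
\end{equation}
Define
\[
\dot x=-(\nabla_xf-B^\top v),\qquad\dot y=-c,\qquad\dot w=r_0w-r' .
\]
This is a Lipschitz solver of type $(N,K)$.

At an equilibrium we have $r'=r_0w$, so \eqref{eq:orth} gives $(1+\|w\|^2)r_0=0$. Hence $r=0$ and $v=\hat v$. The other two equations give $y=y^\star(x)$ and $\nabla\ell(x)=0$. Conversely, a stationary point gives an equilibrium once $w$ is chosen with $\hat v\in V_w$. This proves the last sentence of the theorem.

Now take $f=\sqrt{1+\|x\|^2}+\arctan y_K$ and $g=\frac12\|y\|^2$. Near the origin, $r_0=O(\|s\|^2)$ and $r'=2w+O(\|s\|^2)$. So the origin is an equilibrium with Jacobian $\mathrm{diag}(-I,-I,-2I)$. A small perturbation of the problem perturbs $\Phi$ slightly in $C^1$ near the origin. An exponentially stable equilibrium therefore persists on an open set of problems, and it is correct because all equilibria are. For the iteration, use $\Phi/2$. This proves (ii) and (iii). \qed

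\subsection{Proof of Theorem~\ref{thm:stiff}}\label{ap:stiff}
Let $\mathcal W=\{w\mid\|w\|\le R\}$. Note that $\Phi_H(s)$ is jointly continuous in $(H,s)$.

\begin{lemma}\label{lem:degree}
For every continuous map $w\mapsto H(w)$ from $\mathcal W$ to $\mathcal H$, there is $s=(z,w)$ with $\|s\|<R$ and $\Phi_{H(w)}(s)=0$.
\end{lemma}
\begin{proof}
By Assumption~\ref{as:flow}, the sphere $\|s\|=R$ meets no equilibrium or periodic orbit of any $\Phi_H$. Let $\phi_t$ be the flow of $\Phi_I$, and choose $T$ with $\|\phi_T(s)\|<R$ on the sphere. None of the maps
\[
\Phi_{(1-\lambda)H(w)+\lambda I}(s),\qquad\frac{\phi_t(s)-s}{t},\qquad\frac{(1-\lambda)\phi_T(s)-s}{T}\qquad(0\le\lambda\le1,\ 0<t\le T)
\]
vanishes on the sphere, and the second tends uniformly to $\Phi_I$ as $t\to0$. Together they give a homotopy from $\Phi_{H(w)}(s)$ to $-s/T$. The Brouwer degree on the ball is therefore $\pm1$, so there is a zero.
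\end{proof}

\paragraph{Step 1: the calls at $z=0$.}
In \eqref{eq:quad}, the answer to the value call at $z=0$ does not depend on $H$. Any other answer depends on $H$ only through one vector $Hu$, where $u$ is the $y$-component of the queried point or direction. Hence there are continuous maps $U_j$, independent of $H$, such that the calls at the state $(0,w)$ probe
\begin{equation}\label{eq:probe}
u_j=U_j(w,Hu_1,\dots,Hu_{j-1}),\qquad j=1,\dots,J .
\end{equation}
The velocity $\Phi_H(0,w)$ depends only on $w$ and $Hu_1,\dots,Hu_J$.

Put $\eta=(1-\kappa^{-1})/4$. To orthonormal vectors $a_0=a,\ b_0=b,\ a_1,b_1,\dots,a_J,b_J$ we associate
\begin{equation}\label{eq:chain}
H=\frac{1+\kappa^{-1}}2I-\eta\sum_{j=1}^J\big(a_{j-1}a_j^\top+a_ja_{j-1}^\top+b_{j-1}b_j^\top+b_jb_{j-1}^\top\big).
\end{equation}
The sum is the adjacency matrix of two disjoint paths and has norm at most $2$. So $H\in\mathcal H$. The span of the $a_j$ is invariant under $H$, so $a^\top H^{-1}b=0$ and $z^\star_H=0$. If a vector $u_j$ satisfies
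\begin{equation}\label{eq:hide}
u_j\perp a_i,b_i\qquad\text{for all }i\ge j,
\end{equation}
then $Hu_j$ involves only the vectors $a_i,b_i$ with $i\le j$.

\paragraph{Step 2: a continuous resisting oracle.}
Fix $\delta>0$. We construct smooth maps $u_j,a_j,b_j$ on $\mathcal W$ such that \eqref{eq:hide} holds exactly and \eqref{eq:probe} holds with error at most $\delta$. Before stage $j$, we maintain that the $3j-1$ vectors
\[
a_0,b_0,\dots,a_{j-1},b_{j-1},u_1,\dots,u_{j-1}
\]
are linearly independent at every $w$.

By the observation after \eqref{eq:hide}, the products $Hu_1,\dots,Hu_{j-1}$ are already determined. The right-hand side of \eqref{eq:probe} is therefore a known continuous function of $w$. Approximate it within $\delta/2$ by a smooth map $\tilde u$. Consider the vectors $\xi\in\R^m$ for which $\tilde u(w)+\xi$ lies in the span of the $3j-1$ vectors at some $w$. They form a smooth image of $\mathcal W\times\R^{3j-1}$. Since $k+3j-1<m$, this image has measure zero. Choose $\xi$ outside it with $\|\xi\|\le\delta/2$, and set $u_j=\tilde u+\xi$.

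We now have $3j$ vectors that are independent at every $w$. Their orthogonal complements form a smooth vector bundle of rank $m-3j\ge2$ over the ball $\mathcal W$. A bundle over a ball is trivial, so it has two smooth orthonormal sections. Take these as $a_j$ and $b_j$. This completes the induction.

\paragraph{Step 3: an equilibrium that is resisted.}
Formula \eqref{eq:chain} now defines a continuous map $w\mapsto H(w)$. Lemma~\ref{lem:degree} gives $(z,w)$ with $\Phi_{H(w)}(z,w)=0$. Let $\delta\to0$ along a sequence for which these states and their orthonormal frames converge. By continuity of the $U_j$ and induction on $j$, the vectors $u_j$ converge too. In the limit we obtain a matrix $H$ of the form \eqref{eq:chain}, an equilibrium $(z,w)$ of $\Phi_H$, and vectors $u_j$ that satisfy \eqref{eq:probe} and \eqref{eq:hide} exactly. Since $z_H^\star=0$, Assumption~\ref{as:flow} gives
\[
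\|z\|\le\beta,\qquad\|\Phi_H(0,w)\|\le\Lambda\beta .
\]

\paragraph{Step 4: joining the paths.}
Let $H'=H-\eta(a_Jb_J^\top+b_Ja_J^\top)$. The two paths become one path with $2J+2$ vertices and endpoints $a,b$, so $H'\in\mathcal H$. By \eqref{eq:hide}, $H'u_j=Hu_j$ for all $j$. Hence $\Phi_{H'}(0,w)=\Phi_H(0,w)$.

On the span of the path, $H'/\eta$ is tridiagonal, with $\omega+\omega^{-1}$ on the diagonal and $-1$ beside it. Its determinant is $(\omega^{-2J-3}-\omega^{2J+3})/(\omega^{-1}-\omega)$. By Cramer's rule,
\[
a^\top H'^{-1}b=\frac{\omega^{-1}-\omega}{\eta\,(\omega^{-2J-3}-\omega^{2J+3})}\ge\frac{(1-\omega^2)\,\omega}{\eta}\,\omega^{2J+1}=\frac{16\kappa^{3/2}}{(\sqrt\kappa+1)^4}\,\omega^{2J+1}\ge\rho .
\]
For the problem $H'$, the point $z=0$ is feasible and $\|\nabla\ell(0)\|=a^\top H'^{-1}b$. So $H'$ and $(0,w)$ have the stated properties. If $\beta$ were zero, $(0,w)$ would be an equilibrium with $z\ne z^\star_{H'}$, contrary to Assumption~\ref{as:flow}. The last claim follows from the definition of the gain. \qed

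\subsection{Proof of Proposition~\ref{prop:tight}}\label{ap:tight}
In \eqref{eq:quad}, the matrix $A$ is constant, $c=Az$, and $\kappa^{-2}I\preceq AA^\top\preceq2I$. Also $F(z)=\nabla\ell(x)$ for every $y$. Both velocities have the form $-(\nabla f+A^\top\nu)$. Thus \eqref{eq:F} gives $\|\nabla\ell(x)\|\le\sqrt{1+\kappa^2}\,\|\Phi_H\|$, which is the claimed gain. In particular, $x$ is optimal at any equilibrium, and there $\|z-z_H^\star\|\le\kappa\|c\|$.

(i) At an equilibrium, the inequality $\dot h\le-\alpha(h-\varepsilon^2)$ gives $\|c\|\le\varepsilon$. So we may take $\beta=\kappa\varepsilon$. Let $\Pi$ be the orthogonal projector onto $\ker A$. The same inequality shows that $\|z-\Pi z\|\le\kappa\|c\|$ stays bounded and is eventually at most $2$, uniformly over bounded sets of initial states. On $\ker A$ we have $\|z\|^2\le(1+\kappa^2)\|x\|^2$. Since $\Pi\dot z=-\Pi\nabla f$, it follows that
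\[
\frac12\frac d{dt}\|\Pi z\|^2\le-\frac{\|\Pi z\|^2}{1+\kappa^2}+\|\Pi z\|\,(1+\|z-\Pi z\|).
\]
This proves the first part of Assumption~\ref{as:flow}.

With $q=c/\varepsilon$ and $\alpha=1/\varepsilon$, the velocity is
\[
\Phi_H=-\nabla f-\frac{\big[\frac12(\|q\|^2-1)-q^\top A\nabla f\big]_+}{\|A^\top q\|^2}\,A^\top q .
\]
For $\|z\|\le1$ we have $\|A\nabla f\|\le2$, so the bracket vanishes when $\|q\|\le1/5$. Where the bracket is positive, the correction is a sum of terms homogeneous in $q$ of degrees $1$, $0$ and $-1$. On $\|q\|\ge1/5$, their derivatives in $q$ and in $\nabla f$ are bounded in terms of $\kappa$. Since $q=Az/\varepsilon$, we get $\Lambda=C_\kappa/\varepsilon$.

(ii) The Chebyshev polynomial of degree $J$ gives $\pi$ with $|1-t\pi(t)|\le2\omega^J$ on $[\kappa^{-1},1]$. Computing $v_0=\pi(H)a$ takes $J-1$ products, and applying $A^\top$ takes one more. The dynamics are the gradient flow of the strongly convex quadratic $f-v_0^\top c+\|c\|^2/(2\sigma)$. Its Hessian has norm at most $1+2/\sigma\le3/\sigma$. At its minimizer, $c=\sigma(v_0-H^{-1}a)$, so $\|c\|\le2\sigma\kappa\omega^J$. This gives $\beta$, and shows that the minimizers are bounded uniformly in $H$. \qed

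\subsection{Proof of Theorem~\ref{thm:safe}}\label{ap:safe}
Put $e=w-S\hat v$, $d=\nabla_xf-B^\top v$ and $\Sigma=(SH^{-1}S^\top)^{-1}$. Then $\mu I\preceq\Sigma\preceq LI$. The optimality conditions of \eqref{eq:v} give
\[
H(v-\hat v)=S^\top\Sigma e,\qquad\text{hence}\qquad\dot w=-\Sigma e,\quad\|v-\hat v\|\le(L/\mu)\|e\| .
\]
An equilibrium is thus a state with $e=0$, $c=0$ and $d=0$. This proves the first claim.

By Lemma~\ref{lem:basic}, there is $C_1\ge L$ such that $\hat v$ is $C_1$-Lipschitz and $\|d-\nabla\ell(x)\|\le C_1(\|c\|+\|e\|)$. Since $\dot c=B\dot x-Hc$, almost everywhere we have
\[
\frac d{dt}\|c\|\le-\mu\|c\|+L\|\dot x\|,\qquad\frac d{dt}\|e\|\le-\mu\|e\|+C_1(\|c\|+\|\dot x\|).
\]
As $\|\dot x\|\le\gamma\varepsilon$, these bounds show that solutions exist for all time. If $\gamma\le\mu/L$, the first gives the barrier inequality $\frac d{dt}\|c\|\le-\mu(\|c\|-\varepsilon)$. This proves the second claim.

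Let $r=\|e\|+(2C_1/\mu)\|c\|$ and $C_2=C_1(1+2L/\mu)$. Then
\[
\dot r\le-\tfrac\mu2r+C_2\|\dot x\|,\qquad\|d-\nabla\ell(x)\|\le C_1r .
\]
Write $\psi(t)=t\min\{t,\varepsilon\}$, so that $d^\top\dot x=-\gamma\psi(\|d\|)$ and $\|\dot x\|^2\le\gamma^2\psi(\|d\|)$. Set $C_3=C_1+2C_2$ and $\gamma=\min\{\mu/L,\ \mu/C_3^2\}$. By Young's inequality, the Lyapunov function $\mathcal E=\ell(x)-\inf\ell+r^2$ satisfies
\[
\dot{\mathcal E}\le-\gamma\psi(\|d\|)-\mu r^2+C_3r\|\dot x\|\le-\tfrac\gamma2\psi(\|d\|)-\tfrac\mu2r^2 .
\]
Finally, $\|c\|\le r$ and $\psi(\|\nabla\ell\|)\le\psi(2\|d\|)+\psi(2C_1r)\le4\psi(\|d\|)+4C_1^2r^2$. Integrating and using $\mathcal E\ge0$ proves the third claim. \qed

\section{Sliding Dynamics}\label{ap:slide}
The discontinuous inversion-free flow of \cite{sgf} is given off $\M$ by
\begin{equation}\label{eq:slide}
\dot z=-\nabla f-\lambda\nabla h,\qquad\lambda=\frac{\alpha h-\nabla h^\top\nabla f}{\|\nabla h\|^2}.
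\end{equation}
It uses $n+m$ states and one product. We interpret it in the sense of Filippov \cite{filippov}: on $\M$, the velocity may be any element of the closed convex hull of the limits of the right-hand side. The proof below is an instance of the equivalent control method \cite{utkin}.

\begin{proposition}
Under Assumption~\ref{as:problem}, Filippov solutions of \eqref{eq:slide} exist for all $t\ge0$, and each satisfies $\int_0^\infty\|\nabla\ell(x(t))\|^2dt<\infty$. A solution that starts on $\M$ coincides with the solution of \eqref{eq:sgf}.
\end{proposition}
\begin{proof}
Write $\lambda\nabla h=A^\top\nu$ with $\nu=2\lambda c$. From $\|\nabla h\|\ge2\mu\|c\|$ we get $\|\nu\|\le L/\mu+\alpha\|c\|/(2\mu^2)$. So the field is locally bounded and local solutions exist. Every Filippov velocity lies in $-\nabla f+\mathrm{range}\,A^\top$.

The identity $\dot h=-\alpha h$ holds off $\M$ by construction, and on $\M$ because $\nabla h=0$ there. Thus $h$ decays exponentially, the speed is bounded, and solutions are global.

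If $z(0)\in\M$, then $c\equiv0$, so $A\dot z=0$ almost everywhere. Hence $\dot z$ is the projection of $-\nabla f$ onto $\ker A$. This is the locally Lipschitz field \eqref{eq:sgf} on $\M$, and $\dot f=-\|\dot z\|^2$. Otherwise the solution never meets $\M$, and $\dot f=-\|\dot z\|^2+\alpha\lambda h$, where $|\lambda h|=\frac12\|\nu\|\|c\|$ is integrable. In both cases $\int_0^\infty\|\dot z\|^2dt<\infty$, since $f$ is bounded below. Lemma~\ref{lem:basic} bounds $\|\nabla\ell(x)\|$ by a constant multiple of $\|\dot z\|+\|c\|$, which finishes the proof.
\end{proof}

This does not conflict with Theorem~\ref{thm:exact}. The solution is a rest point of the convexified field, which combines products in every direction $c/\|c\|$ and is not computed from finitely many calls. The discontinuity thus takes the place of the missing states, and Theorem~\ref{thm:stiff} gives the cost of smoothing it.

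\begin{thebibliography}{99}\small
\bibitem{sgf} S. Sharifi, N. Abolfazli, E. Yazdandoost Hamedani, M. Fazlyab. Safe gradient flow for bilevel optimization. arXiv:2501.16520, 2025.
\bibitem{allibhoy} A. Allibhoy, J. Cort\'es. Control-barrier-function-based design of gradient flows for constrained nonlinear programming. \emph{IEEE Trans. Automatic Control}, 2024.
\bibitem{tanabe} K. Tanabe. A geometric method in nonlinear programming. \emph{J. Optim. Theory Appl.}, 1980.
\bibitem{schechtman} S. Schechtman, D. Tiapkin, M. Muehlebach, E. Moulines. Orthogonal directions constrained gradient method: from non-linear equality constraints to Stiefel manifold. \emph{COLT}, 2023.
\bibitem{perturbed} N. Abolfazli, S. Sharifi, M. Fazlyab, E. Yazdandoost Hamedani. Perturbed gradient descent via convex quadratic approximation for nonconvex bilevel optimization. arXiv:2504.17215, 2025.
\bibitem{qcqp} S. Sharifi, E. Yazdandoost Hamedani, M. Fazlyab. Sequential QCQP for bilevel optimization with line search. arXiv:2505.14647, 2025.
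\bibitem{amigo} M. Arbel, J. Mairal. Amortized implicit differentiation for stochastic bilevel optimization. \emph{ICLR}, 2022.
\bibitem{soba} M. Dagr\'eou, P. Ablin, S. Vaiter, T. Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. \emph{NeurIPS}, 2022.
\bibitem{fsla} J. Li, B. Gu, H. Huang. A fully single loop algorithm for bilevel optimization without Hessian inverse. \emph{AAAI}, 2022.
\bibitem{kwon} J. Kwon, D. Kwon, S. Wright, R. Nowak. A fully first-order method for stochastic bilevel optimization. \emph{ICML}, 2023.
\bibitem{leekwon} H. Lee, J. Kwon, D. Kwon. Continuous-time analysis for minimax and bilevel problems. arXiv:2605.20898, 2026.
\bibitem{lorraine} J. Lorraine, P. Vicol, D. Duvenaud. Optimizing millions of hyperparameters by implicit differentiation. \emph{AISTATS}, 2020.
\bibitem{jiliang} K. Ji, Y. Liang. Lower bounds and accelerated algorithms for bilevel optimization. \emph{J. Mach. Learn. Res.}, 2023.
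\bibitem{chenjizhang} L. Chen, K. Ji, J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331, 2026 version.
\bibitem{loops} K. Ji, M. Liu, Y. Liang, L. Ying. Will bilevel optimizers benefit from loops. \emph{NeurIPS}, 2022.
\bibitem{ryu} E. K. Ryu. Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. \emph{Math. Program.}, 2020.
\bibitem{malitsky} Y. Malitsky, M. K. Tam. Resolvent splitting for sums of monotone operators with minimal lifting. \emph{Math. Program.}, 2023.
\bibitem{francis} B. A. Francis, W. M. Wonham. The internal model principle of control theory. \emph{Automatica}, 1976.
\bibitem{bianchin} G. Bianchin, B. Van Scoy. The internal model principle of time-varying optimization. arXiv preprint, 2024.
\bibitem{mount} K. Mount, S. Reiter. The informational size of message spaces. \emph{J. Economic Theory}, 1974.
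\bibitem{golubitsky} M. Golubitsky, V. Guillemin. \emph{Stable Mappings and Their Singularities}. Springer, 1973.
\bibitem{nemirovski} A. Nemirovski, D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{brockett} R. W. Brockett. Asymptotic stability and feedback stabilization. In \emph{Differential Geometric Control Theory}, Birkh\"auser, 1983.
\bibitem{krasnoselskii} M. A. Krasnosel'skii, P. P. Zabreiko. \emph{Geometrical Methods of Nonlinear Analysis}. Springer, 1984.
\bibitem{filippov} A. F. Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
\bibitem{utkin} V. I. Utkin. \emph{Sliding Modes in Control and Optimization}. Springer, 1992.
\end{thebibliography}
\end{document}
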